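\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\Net}{\mathfrak{N}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\w}{{\bf w}}

\begin{document}
\title{\bf\Large Simplicial Detection of Copositive Tensors:\\ Branching Freedom and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric tensor is copositive when its form is nonnegative on the nonnegative orthant. The algorithm of Chen, Huang and Qi certifies this property, up to a tolerance $\sigma$, by subdividing the standard simplex until the form has nonnegative coefficients on every piece. We study how much a better subdivision rule can gain when this test is kept. Suppose that the subdivisions come from a finite menu fixed in advance, and measure the freedom of choice by the entropy of the menu. For order $m\ge2$ and dimension $n\ge3$, we prove that the infimum, over menus of entropy at most $h$, of the worst-case exponent of $1/\sigma$ in the number of simplices is exactly
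\[
\Gamma_n(h)=\max_{1\le k\le n-2}\frac{k\,(n-1-k-h)_+}{2(k+h)}
\]
if $m\le3$, and $\max\{\Gamma_n(h),(n-2)/4\}$ if $m\ge4$. We also consider edge bisection at arbitrary real ratios in $[\alpha,1-\alpha]$. For fixed $m$ and $\alpha>0$, there are strictly copositive integer tensors with $O(n)$-bit entries for which the best such procedure produces $2^{\Theta(n^2)}$ simplices, although an unrestricted partition with at most $(4n)^n$ simplices suffices.
\end{abstract}

\section{Introduction}

Copositive tensors arise in conic formulations of polynomial optimization and in complementarity problems, and deciding copositivity is hard already for matrices. Bundfuss and D\"ur \cite{BD} proposed to test a matrix by subdividing the standard simplex and checking signs of coefficients in barycentric coordinates. Chen, Huang and Qi \cite{CHQ} extended the method to tensors. They showed that every sufficiently fine partition certifies a strictly copositive tensor. A tensor $\A$ on the boundary of the cone is replaced by $\A+\sigma\E$, where $\E$ is the all-ones tensor. Their Algorithm 5.1 leaves open how a simplex is split in two, and their Algorithm 6.1 halves a longest edge. They give no bound on the number of iterations. How small can this number be made by a better choice of subdivisions?

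The coefficients in question are Bernstein coefficients, and upper bounds for certificates of this kind are given in \cite{Leroy,ADHS}. Sloth \cite{Sloth} found a nonnegative quartic with no finite certificate at $\sigma=0$. Harris and Parrilo \cite{HP} reduced the number of subdivisions by strengthening the test. The longest-edge rule itself is now known to produce degenerating simplices \cite{Korotov,AKS}. The work closest to our question comes from approximation theory. Mirebeau and Cohen \cite{MC} showed that greedy midpoint bisection of triangles gives optimal meshes for smooth strictly convex functions. Mirebeau \cite[\S9.3]{Mirebeau} compared schemes with three and with six bisection choices in the plane, and obtained a negative result for three.

In this paper we find the exact relation between the amount of choice and the best attainable complexity. To a finite menu of subdivisions we attach an entropy $h\ge0$. Roughly speaking, it is the number of bits of choice available each time the volume is halved. The choices may depend on the tensor in any way. The best worst-case exponent of $1/\sigma$, as an infimum over menus of entropy at most $h$, is given by the formula in the abstract (Theorem \ref{main}). It equals $(n-2)/2$ at $h=0$. As $h$ grows it decreases to $0$ for $m\le3$, and to $(n-2)/4$ for $m\ge4$. The main work is the construction of menus which meet the lower bound for all copositive tensors, however singular their zero sets.

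Our second result needs no finite menu. If Algorithm 5.1 of \cite{CHQ} may split any edge at any real ratio in a fixed interval $[\alpha,1-\alpha]$, it still needs $2^{\Omega(n^2)}$ iterations on certain tensors that have certificates of size $2^{O(n\log n)}$ (Theorem \ref{balanced}).

Several classical ideas enter the proofs. The entropy is defined by a Kraft-type sum, and the lower bound uses a Borel--Cantelli argument as in metric Diophantine approximation. The local model in Section 4 is an elementary relative of the Fefferman--Phong analysis of nonnegative functions \cite{FP}. The count of cells in that section follows the method of Vitushkin variations \cite{YC}.

Section 2 contains the definitions and the facts on uniform subdivision. Section 3 proves the lower bounds. Section 4 describes positive polynomials locally, and Section 5 uses this description to construct the menus. Section 6 treats bisection at real ratios. Examples and concluding remarks are in Sections 7 and 8.

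\section{Preliminaries}

Let $m\ge2$, $n\ge3$ and $d=n-1$. We write $S_{m,n}$ for the space of real symmetric tensors of order $m$ and dimension $n$, and $f_\A(\x)=\A\x^m$. Let $\Pi=\{\x\in\R^n:\sum_i x_i=1\}$, and let $S_0=\Pi\cap\R^n_+$ be the standard simplex. We fix orthonormal coordinates on $\Pi$, and all derivatives are taken along $\Pi$. The Euclidean norm is $|\cdot|$, and $\|f\|=\max_{S_0}|f|$. The volume $\mu$ on $\Pi$ is normalized by $\mu(S_0)=1$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$ and $n$, and $a\asymp b$ means $cb\le a\le Cb$. By equivalence of norms, the entries of $\A$ are at most $C\|f_\A\|$ in absolute value.

A \emph{simplex} $S$ is a $d$-dimensional simplex in $S_0$ with ordered vertices $\uu_1,\dots,\uu_n$. These are the columns of a matrix $V_S$, and $\mu(S)=|\det V_S|$. The simplex with matrix $V_SV_T$ is denoted by $ST$. Define $\A_S\in S_{m,n}$ by
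\[
(\A_S)_{i_1\cdots i_m}=\langle\A,\uu_{i_1}\circ\cdots\circ\uu_{i_m}\rangle .
\]
Then $f_{\A_S}(\lambda)=f_\A(V_S\lambda)$, $(\A_S)_T=\A_{ST}$ and $\E_S=\E$.

We say that $S$ \emph{passes} for $\A$ if all entries of $\A_S$ are nonnegative. By multilinearity, this means that $\langle\A,\x_1\circ\cdots\circ\x_m\rangle\ge0$ for all $\x_1,\dots,\x_m\in S$. A \emph{partition} is a finite cover by simplices with disjoint interiors. A \emph{certificate} for $\A$ is a partition of $S_0$ all of whose members pass. This is the criterion of \cite[Theorem 4.1(i)]{CHQ}. When the algorithms of \cite{CHQ} answer ``copositive'', they have produced a certificate and spent an iteration on each of its members.

\begin{definition}
A \emph{menu} is a finite set $\M$ of simplices of volume less than one which contains a partition of $S_0$. Its \emph{entropy} is the unique number $h(\M)\ge0$ with
\[
\sum_{T\in\M}\mu(T)^{1+h(\M)}=1 .
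\]
An \emph{$\M$-step} replaces a simplex $S$ by $ST_1,\dots,ST_l$, where $\{T_1,\dots,T_l\}\subseteq\M$ is any partition of $S_0$. Let $N_\M(\A,\sigma)$ be the least size of a certificate for $\A+\sigma\E$ obtainable from $S_0$ by $\M$-steps, or $\infty$ if there is none. The \emph{exponent} of $\M$ is
\[
\gamma_m(\M)=\sup_{\A\in S_{m,n}\ {\rm copositive}}\ \limsup_{\sigma\downarrow0}\frac{\log N_\M(\A,\sigma)}{\log(1/\sigma)} .
\]
\end{definition}

A menu consisting of one partition has entropy $0$. The menu of all midpoint bisections has $n(n-1)$ members of volume $1/2$, so its entropy is $\log_2\binom n2$. For $h\ge0$, put
\begin{equation}\label{gamma}
\Gamma_n(h)=\max_{1\le k\le d-1}\frac{k(d-k-h)_+}{2(k+h)},\qquad
\gamma(m,n,h)=\begin{cases}\Gamma_n(h),&m\le3,\\ \max\{\Gamma_n(h),\frac{n-2}4\},&m\ge4,\end{cases}
\end{equation}
where $k$ runs over integers and $t_+=\max\{t,0\}$.

We first recall the subdivision of Freudenthal \cite{Fr}.

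\begin{lemma}\label{uniform}
There is a partition $\U$ of $S_0$ into $2^d$ simplices, obtainable by midpoint bisections, such that every product of $j$ members of $\U$ has volume $2^{-jd}$ and diameter at most $2n2^{-j}$.
\end{lemma}
\begin{proof}
Start with $(a_1,b_1)=(1,n)$. At step $l\le d$, bisect the edge $\uu_{a_l}\uu_{b_l}$. In the child which loses $\uu_{a_l}$ increase $a_l$ by one, and in the other child decrease $b_l$ by one. After $d$ steps $a_n=b_n$, and the resulting simplex has the ordered vertices $\w_l=(\uu_{a_l}+\uu_{b_l})/2$, $1\le l\le n$. Each $\w_{l+1}-\w_l$ has the form $\pm(\uu_{i+1}-\uu_i)/2$. Thus each round halves the largest distance between consecutive vertices, which is $\sqrt2$ for $S_0$.
\end{proof}

These products are called \emph{cells of size $r=2^{-j}$}. The cells of a given size partition $S_0$. By comparison of volumes, a ball of radius $2r$ meets at most $C$ cells of size $r$.

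\begin{lemma}\label{cells}
Let $\A$ be copositive and $f=f_\A$.

{\bf(i)} For a cell $Q$ of size $r$, every entry of $\A_Q$ is at least $\min_Qf-Cr^2\|f\|$.

{\bf(ii)} All but $Cr^{1-d}$ cells $Q$ of size $r$ pass for $\A$ and satisfy $\max_Qf\le3\min_Qf$.
\end{lemma}
\begin{proof}
For (i), expand $\langle\A,\uu_{i_1}\circ\cdots\circ\uu_{i_m}\rangle$ about the mean of the $m$ vertices. The first-order terms cancel.

For (ii), let $\eta>0$ be a small constant. A univariate polynomial $g$ of degree at most $m$ can satisfy $|g'|>(\eta/r)|g|$ only within distance $mr/\eta$ of a complex root. Apply this to $f$ and all its partial derivatives, along all coordinate lines. By Fubini's theorem, outside a subset of $S_0$ of measure at most $Cr/\eta$ we have
\[
|\partial^\beta f(\x)|\le(\eta/r)^{|\beta|}f(\x)\quad\text{for all multi-indices }\beta .
\]
Hence all but $Cr^{1-d}/\eta$ cells $Q$ contain such a point $\x$. Expanding about $\x$, we see that each entry of $\A_Q$ differs from $f(\x)$ by at most $C\eta f(\x)\le f(\x)/2$. The values of $f$ on $Q$ are convex combinations of these entries.
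\end{proof}

\section{Lower bounds for finite menus}

For $P\in\R^{k\times n}$, let $\A_P\in S_{m,n}$ be the copositive tensor with form $|P\x|^2(\sum_ix_i)^{m-2}$. For points of $\Pi$,
\begin{equation}\label{polar}
\langle\A_P,\x_1\circ\cdots\circ\x_m\rangle=\binom m2^{-1}\sum_{a<b}\langle P\x_a,P\x_b\rangle .
\end{equation}
Define
\[
\Theta_\delta=\{\x\in S_0:|P\x|\le\delta\},\qquad
w_\rho(S)=\mu(S)\prod_{i=1}^n\min\Big\{1,\frac{\rho}{|P\uu_i|}\Big\}.
\]
The first lemma bounds the part of the tube $\Theta_\delta$ that one passing simplex can cover.

\begin{lemma}\label{tube}
If $S$ passes for $\A_P+\delta^2\E$, then $\mu(S\cap\Theta_\delta)\le n!\,w_{3mn\delta}(S)$.
\end{lemma}
\begin{proof}
Let $\x=\sum_i\lambda_i\uu_i\in S\cap\Theta_\delta$. Put $r_i=|P\uu_i|$ and $y=\sum_i\lambda_ir_i$. Applying (\ref{polar}) to $(\uu_i,\uu_j,\x,\dots,\x)$ gives
\[
\langle P\uu_i,P\uu_j\rangle\ge-m\delta(r_i+r_j)-m^2\delta^2 .
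\]
Using this for $i\ne j$, we obtain
\[
\delta^2\ge|P\x|^2\ge\sum_i\lambda_i^2r_i^2-2m\delta y-m^2\delta^2\ge \frac{y^2}n-2m\delta y-m^2\delta^2 .
\]
Therefore $y\le3mn\delta$, and $\lambda_i\le a_i:=\min\{1,3mn\delta/r_i\}$ for every $i$. In particular, some $a_{i_0}$ is at least $1/n$. For a uniformly random point of $S$, the coordinates $(\lambda_i)_{i\ne i_0}$ have density at most $(n-1)!$. So the proportion of $S$ lying in $\Theta_\delta$ is at most $(n-1)!\prod_{i\ne i_0}a_i\le n!\prod_ia_i$.
\end{proof}

\begin{lemma}\label{moment}
Let $P$ have independent standard Gaussian entries, and let $p\ge k+1$. For every fixed simplex $S$,
\[
\mathbb E\,w_\rho(S)^p\le(2\rho)^{nk}\mu(S)^{p-k}.
\]
\end{lemma}
\begin{proof}
Let $t_i$ be the distance from $\uu_i$ to the linear span of $\uu_1,\dots,\uu_{i-1}$, so that $\prod_it_i=\mu(S)$. Given $P\uu_1,\dots,P\uu_{i-1}$, the vector $P\uu_i$ is Gaussian with covariance $t_i^2I_k$. Its density is at most $(2t_i)^{-k}$. If $\omega_k\le2^k$ is the volume of the unit ball, then
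\[
\int_{\R^k}\min\{1,\rho/|\y|\}^p\,d\y=\omega_k\rho^k\frac p{p-k}\le(4\rho)^k .
\]
Thus the conditional expectation of $\min\{1,\rho/|P\uu_i|\}^p$ is at most $(2\rho/t_i)^k$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{theorem}\label{lower}
Let $h(\M)\le h$ and $1\le k\le d-1$. The matrices $P\in\R^{k\times n}$ whose kernel meets the relative interior of $S_0$ form a set of positive measure, and almost all of them satisfy
\[
\liminf_{\sigma\downarrow0}\frac{\log N_\M(\A_P,\sigma)}{\log(1/\sigma)}\ge\frac{k(d-k-h)}{2(k+h)} .
\]
\end{theorem}
\begin{proof}
The set in question contains a neighborhood of any matrix of rank $k$ that annihilates the barycenter.

Fix $h'>h$ and put $p=k+1+h'$. Let $\M^*$ consist of $S_0$ and all finite products of members of $\M$. Since $\sum_{T\in\M}\mu(T)^{1+h'}<1$, the sum $\sum_{S\in\M^*}\mu(S)^{1+h'}$ is finite. Put
\[
\delta_j=2^{-j},\qquad Z_j=\sum_{S\in\M^*}w_{3mn\delta_j}(S)^p .
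\]
Lemma \ref{moment} gives $\mathbb EZ_j=O(\delta_j^{nk})$. By Markov's inequality and the Borel--Cantelli lemma, almost every $P$ satisfies $Z_j\le j^2\delta_j^{nk}$ for all large $j$.

Take such a $P$ whose kernel meets the relative interior of $S_0$. The affine space $\Pi\cap\ker P$ has dimension at least $d-k$, so $\mu(\Theta_{\delta_j})\ge c_P\delta_j^k$ with $c_P>0$. If a certificate for $\A_P+\delta_j^2\E$ consists of $N$ members of $\M^*$, then Lemma \ref{tube} and H\"older's inequality give
\[
c_P\delta_j^k\le n!\,N^{1-1/p}Z_j^{1/p}.
\]
Hence $N^{k+h'}\ge(c_P/n!)^pj^{-2}\delta_j^{-k(d-k-h')}$. As $N_\M(\A_P,\sigma)$ is monotone in $\sigma$, this proves the bound with $h'$ in place of $h$. Now let $h'\downarrow h$ along a sequence.
\end{proof}

For $m\ge4$ the zero set can be curved. This gives a second obstruction, which does not depend on the menu.

\begin{proposition}\label{sphere}
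For $m\ge4$ there is a copositive $\A\in S_{m,n}$ such that, for $0<\sigma<1/2$, every certificate for $\A+\sigma\E$ has at least $c\,\sigma^{-(n-2)/4}\log^{-n}(1/\sigma)$ members.
\end{proposition}
\begin{proof}
Take an $(n-2)$-dimensional sphere $\Sigma\subset S_0$ with center $\z$ and radius $R$. Let $f=f_\A$ be the form of degree $m$ equal to $(|\x-\z|^2-R^2)^2$ on $\Pi$. Suppose that $S$ passes for $\A+\sigma\E$, and let $\lambda$ denote its barycentric coordinates.

The points of $S\cap\Sigma$ with some $\lambda_i<\sigma^n$ lie in $n$ slabs of width at most $\sqrt2\sigma^n$. They have surface measure at most $C\sigma^{n/2}$. Divide the other points into at most $C\log^n(1/\sigma)$ classes according to the integers $\lfloor\log_2\lambda_i\rfloor$. If $\x$ and $\y$ are in the same class, then $\lambda((\x+\y)/2)\le2\lambda(\x)$ coordinatewise. Since $f+\sigma$ is a form in $\lambda$ with nonnegative coefficients,
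\[
\frac{|\x-\y|^4}{16}=f\Big(\frac{\x+\y}2\Big)\le2^m(f(\x)+\sigma)=2^m\sigma .
\]
So each class has diameter at most $C\sigma^{1/4}$. Consequently $S\cap\Sigma$ has measure at most $C\sigma^{(n-2)/4}\log^n(1/\sigma)$, and the result follows.
\end{proof}

\section{Local structure of positive polynomials}

Let $\Omega$ be the set of points of $\Pi$ within distance $4n$ of $S_0$, and let $0<\delta\le1/4$. A polynomial $F$ of degree at most $m$ on $\Pi$ is \emph{$\delta$-admissible} if $\|F\|\le2$ and $F\ge\delta^2$ on $\Omega$. We fix such an $F$ in this section. Its derivatives are bounded by $C$ on $\Omega$.

A size $r\le1$ is called \emph{small} if $m\le3$ or $r^4\le\delta^2$. For $\z\in S_0$, let $q_\z$ be the quadratic form obtained from the Hessian of $F$ at $\z$ by replacing its negative eigenvalues by zero.

\begin{lemma}\label{model}
If $r$ is small, $\z\in S_0$, and $\y$ is parallel to $\Pi$ with $|\y|\le2nr$, then
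\[
F(\z)+F(\z+\y)\asymp F(\z)+q_\z(\y).
\]
\end{lemma}
\begin{proof}
Let $\psi$ be the cubic Taylor polynomial at $0$ of $t\mapsto F(\z+t\y)$. On $[-1,2]$ the error is zero if $m\le3$, and is at most $Cr^4\le C\delta^2$ otherwise. Thus it is at most $\epsilon:=CF(\z)$, and $\psi+\epsilon\ge0$ on $[-1,2]$.

A polynomial of degree at most three which is nonnegative on $[-1,2]$ and vanishes at $0$ and $1$ has two double roots, so it is zero. By compactness, the coefficients of any polynomial of degree at most three that is nonnegative on $[-1,2]$ are bounded by a constant times the sum of its values at $0$ and $1$. Applied to $\psi+\epsilon$, this gives
\begin{equation}\label{upperH}
\psi''(0)\le C\big(F(\z)+F(\z+\y)\big).
\end{equation}
On the other hand,
\begin{equation}\label{lowerH}
\psi''(0)=\psi(1)+\psi(-1)-2\psi(0)\ge F(\z+\y)-CF(\z).
\end{equation}
By (\ref{lowerH}), the Hessian form is at least $-CF(\z)$ on the whole ball $|\y|\le2nr$. Its negative part is therefore at most $CF(\z)$ on this ball, that is, $|\psi''(0)-q_\z(\y)|\le CF(\z)$. Together with (\ref{upperH}) and (\ref{lowerH}), this proves the lemma.
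\end{proof}

We now count the directions in which $F$ varies strongly on a cell. Let $K\ge2$ be a sufficiently large constant depending only on $m$ and $n$.

\begin{definition}
Let $Q$ be a cell of small size $r$. Choose a minimizer $\z$ of $F$ on $Q$, put $\tau=\sqrt{F(\z)}$, and let $s_1\ge\dots\ge s_d\ge0$ be the square roots of the eigenvalues of $q_\z$. The \emph{rank} of $Q$ is the number of indices $i$ with $s_ir\ge K\tau$. A cell whose size is not small has rank $0$ if $\max_QF\le3\min_QF$, and rank $1$ otherwise.
\end{definition}

We choose $K$ so that always $s_1<K$. Since $\tau\ge\delta$, cells of size $r\le\delta$ then have rank $0$. By Lemma \ref{model}, every cell of rank $0$ satisfies $\max_QF\le C\min_QF$.

\begin{lemma}\label{count}
For $1\le k\le d$, at most $Cr^{k-d}$ cells of size $r$ have rank $k$.
\end{lemma}
\begin{proof}
If $r$ is not small, apply Lemma \ref{cells}(ii) to the tensor whose form equals $F$ on $\Pi$.

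Let $r$ be small and let $Q$ have rank $k$. Let $X$ be the span of the first $k$ eigenvectors of $q_\z$. By the Cauchy--Binet formula, there is a $k$-dimensional coordinate subspace $Y$ for which the orthogonal projection $Y\to X$ has determinant at least $c$ in absolute value. Its singular values are then at least $c$. The projection $X^\perp\to Y^\perp$ has the same absolute determinant, because the two determinants are complementary minors of an orthogonal matrix. It suffices to count the cells with a given $Y$.

Take $\w\in X^\perp$ with $|\w|\le r/K$, and $\vv\in Y$ with $|\vv|=r$. Then $q_\z(\w)\le\tau^2$ and $q_\z(\w+\vv)\ge cK^2\tau^2$. Lemma \ref{model} gives
\[
F(\z+\w)\le C\tau^2,\qquad F(\z+\w+\vv)\ge(cK^2-1)\tau^2,
\]
with constants independent of $K$. Consider the disc of radius $r$ about $\z+\w$ in the plane $\z+\w+Y$. If $K$ is large, the minimum of $F$ on this disc is less than all its boundary values. A polynomial is constant on each connected component of its critical set. Hence the critical set of the restriction of $F$ to this plane has a component inside the disc, and so within distance $2r$ of $\z$. We say that $Q$ \emph{uses} this plane.

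The real zero set in $\R^k$ of polynomials of degree at most $m$ has at most $m(2m-1)^{k-1}$ components \cite{Milnor}. Each component arises as above from at most $C$ cells. Thus every plane parallel to $Y$ is used by at most $C$ cells. Parametrize these planes by $Y^\perp$. All used planes lie in a set of measure at most $C$, and each cell uses a set of measure at least $cr^{d-k}$. The bound follows by integration. For $k=d$ there is only one plane, and the bound is immediate.
\end{proof}

\section{Menus of nearly optimal exponent}

In this section constants may also depend on $h$. We first construct one dictionary of simplices that serves all quadratic models on a cell. The point is to describe each simplex only as precisely as its own shape requires.

A \emph{$(k,J)$-shape} is an integer vector $b$ with $J\ge b_1\ge\dots\ge b_d\ge0$ and $b_i=0$ for $i>k$. For an orthogonal $d\times d$ matrix $O$ and $\z\in\R^d$, put
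\[
G_{b,O,\z}(\x)=1+|\Delta_bO(\x-\z)|^2,\qquad\Delta_b={\rm diag}(2^{b_1},\dots,2^{b_d}).
\]

\begin{lemma}\label{dictionary}
Let $Q\subset\R^d$ be a $d$-simplex of diameter at most $2n$, and let $1\le k\le d$ and $J\ge1$ be integers. There is a finite family $\mathfrak D$ of $d$-simplices in $Q$ with the following properties.

{\bf(i)} $\displaystyle\sum_{T\in\mathfrak D}{\rm vol}(T)^{1+h}\le CJ^d\max_{a\in\{0,\dots,k\}}2^{Ja(d-a-h)}$.

{\bf(ii)} For every $G=G_{b,O,\z}$ with $\z\in Q$ and $b$ a $(k,J)$-shape, $Q$ has a partition into at most $CJ$ members $T$ of $\mathfrak D$, each satisfying $\max_TG\le C\min_TG$.
\end{lemma}
\begin{proof}
{\it Step 1: a net.} Consider the quadratic polynomials on $\R^d$ with positive definite homogenization, equipped with the metric $\sup_\x|\log(G(\x)/G'(\x))|$. Closed balls are compact, and $GL_n(\R)$ acts transitively by isometries on the homogenizations. Let $\Net$ be a maximal $1$-separated set. The number of points of $\Net$ in a ball is then bounded in terms of $n$ and the radius alone.

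Let $\Net_b$ consist of the points of $\Net$ within distance $1$ of some $G_{b,O,\z}$ with $\z\in Q$. Put $|b|_1=\sum_ib_i$ and $\nu(b)=\sum_{i<j}(b_i-b_j)$. We claim that
\begin{equation}\label{net}
\#\Net_b\le C2^{|b|_1+\nu(b)} .
\end{equation}
For a point of $\Net_b$, choose a corresponding pair $(O,\z)$. Consider all pairs $(O',\z')$ with $|\Delta_bO(\z'-\z)|\le1$ and $O'=e^{H}O$, where $H$ is skew-symmetric and $|H_{ij}|\le c2^{-|b_i-b_j|}$. We have
\[
\Delta_bO'=e^{\Delta_bH\Delta_b^{-1}}\Delta_bO ,
\]
and $\Delta_bH\Delta_b^{-1}$ is bounded. Therefore $G_{b,O',\z'}$ is within distance $C$ of the given point. These pairs form a set of Haar--Lebesgue measure at least $c2^{-|b|_1-\nu(b)}$. All such sets lie in a region of measure at most $C$, since $\z'$ is within distance $1$ of $Q$. Each pair belongs to at most $C$ of the sets. This proves (\ref{net}).

{\it Step 2: the dictionary.} Put $K_1=e(2+4n^2)$, and fix an integer $t_0$ with $4^{t_0}\ge enK_1$. Write each $G'\in\Net$ as $g_0+|M(\x-\z')|^2$ with $g_0>0$ and $M$ invertible. Define the parallelepiped
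\[
B(G')=\{\x:\|M(\x-\z')\|_\infty\le\sqrt{K_1}\}.
\]
It contains $\{G'\le K_1\}$. If $G'\in\Net_b$, then $g_0\le e$, and so $G'\le nK_1$ on $B(G')$.

Take any $(k,J)$-shape $b$, any $G'\in\Net_b$, and any $G''\in\Net$ within distance $2+t_0\log4$ of $G'$. Up to null sets, partition each of
\[
Q\cap B(G')\qquad\text{and}\qquad(Q\cap B(G''))\setminus B(G')
\]
into at most $C$ simplices. This is possible because boundedly many hyperplanes are involved. Let $\mathfrak D$ be the family of all simplices so obtained.

On both parallelepipeds some $G_{b,O,\z}$ is at most $C$, so these simplices have volume at most $C2^{-|b|_1}$. By (\ref{net}), the shape $b$ contributes at most $C2^{\nu(b)-h|b|_1}$ to the sum in (i). With $a_l=\#\{i:b_i\ge l\}\le k$, we have
\[
\nu(b)-h|b|_1=\sum_{l=1}^Ja_l(d-a_l-h).
\]
There are at most $(J+1)^d$ shapes, and (i) follows.

{\it Step 3: the partition.} Let $G=G_{b,O,\z}$. For $t=0,t_0,2t_0,\dots$, let $G_t$ be obtained by replacing each $b_i$ by $(b_i-t)_+$. On $Q$,
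\[
4^{-t}G\le G_t\le1+4n^2+4^{-t}G .
\]
Choose $G_t'\in\Net$ within distance $1$ of $G_t$, and put $D_t=Q\cap B(G'_t)$. The choice of $K_1$ and $t_0$ gives
\[
\{\x\in Q:G(\x)\le4^t\}\subseteq D_t\subseteq\{\x\in Q:G(\x)\le4^{t+t_0}\}.
\]
Thus the sets $D_t$ increase, and $D_t=Q$ for some $t\le CJ$. On $D_0$ and on each $D_{t+t_0}\setminus D_t$, the function $G$ varies by a factor of at most $4^{2t_0}$. The distance from $G'_t$ to $G'_{t+t_0}$ is at most $2+t_0\log4$, so all these sets were partitioned in Step 2. This proves (ii).
\end{proof}

The next result combines uniform refinement with these dictionaries. Refining to size $r$ multiplies the sum of the $(1+h)$th powers of the volumes by $r^{dh}$. We refine until this factor compensates for the size of the dictionary.

\begin{proposition}\label{step}
Let $h>0$, $\gamma=\gamma(m,n,h)$, $0<\delta\le1/4$ and $L=\log(1/\delta)$. There is a finite family $\mathfrak G$ of simplices with $\sum_{T\in\mathfrak G}\mu(T)^{1+h}\le CL^{n}$ and the following property. For every $\delta$-admissible $F$, the simplex $S_0$ has a partition into at most $CL^2\delta^{-2\gamma}$ members $T$ of $\mathfrak G$, each satisfying $\max_TF\le C\min_TF$.
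\end{proposition}
\begin{proof}
Put in $\mathfrak G$ all cells of size greater than $\delta/2$. They contribute at most $CL$ to the sum. Next, take every cell $Q$ of size $r>\delta$ and every $k\in\{1,\dots,d\}$ with
\begin{equation}\label{stop}
r^{d-k}\le\delta^{2\gamma}.
\end{equation}
Apply Lemma \ref{dictionary} to the dilate of $Q$ by $1/r$, with $J=\lceil\log_2(Kr/\delta)\rceil$. Dilate the dictionary back, order the vertices arbitrarily, and add it to $\mathfrak G$.

There are $r^{-d}$ cells of size $r$, so a given pair $(r,k)$ contributes at most
\[
CL^d\max_{a\in\{0,\dots,k\}}r^{dh}(r/\delta)^{a(d-a-h)} .
\]
Every term of this maximum is at most $1$. This is clear if $a(d-a-h)\le0$. Otherwise, (\ref{stop}) and (\ref{gamma}) give
\[
r^{d-a}\le r^{d-k}\le\delta^{2\gamma}\le\delta^{a(d-a-h)/(a+h)},
\]
and we raise this to the power $a+h$, using
\[
(d-a)(a+h)=dh+a(d-a-h).
\]
There are at most $CL$ pairs $(r,k)$, so the total sum is at most $CL^n$.

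Now let $F$ be given. Starting from $S_0$, refine by $\U$ every cell which has rank $k\ge1$ and violates (\ref{stop}). Only sizes $r>\delta$ are refined. By Lemma \ref{count}, at most $Cr^{k-d}\le C\delta^{-2\gamma}$ cells of each size and rank are refined. We end with at most $CL\delta^{-2\gamma}$ cells. Those of rank $0$ already have the required property.

Let $Q$ be a final cell of rank $k\ge1$, so that $r>\delta$ and (\ref{stop}) holds. Its size is small, for otherwise $m\ge4$, $k=1$ and $r^{d-1}>\delta^{(d-1)/2}\ge\delta^{2\gamma}$. Since $F\ge\tau^2$ on $Q$, Lemma \ref{model} gives $F(\x)\asymp\tau^2+q_\z(\x-\z)$ on $Q$. Put
\[
b_i=\lfloor\log_2(s_ir/\tau)\rfloor\quad(i\le k),\qquad b_i=0\quad(i>k).
\]
This is a $(k,J)$-shape. On the dilate of $Q$, the function $F/\tau^2$ is comparable to a function $G$ of shape $b$ as in Lemma \ref{dictionary}(ii), because the directions $i>k$ contribute a bounded amount to both. That lemma divides $Q$ into at most $CL$ suitable members of $\mathfrak G$.
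\end{proof}

\begin{theorem}\label{upper}
For every $h\ge0$ and $\varepsilon>0$ there are a menu $\M$ with $h(\M)\le h$ and a constant $C_\varepsilon$ such that
\[
N_\M(\A,\sigma)\le C_\varepsilon\,\sigma^{-\gamma(m,n,h)-\varepsilon}
\]
for all $0<\sigma\le1$ and all copositive $\A\in S_{m,n}$ with $\|f_\A\|\le1$. For $h=0$ one may take $\M=\U$ and $\varepsilon=0$.
\end{theorem}
\begin{proof}
For $h=0$, refine by $\U$ every cell that does not pass for $\A+\sigma\E$. By Lemma \ref{cells}, such cells have size $r\ge c\sqrt\sigma$, and there are at most $Cr^{1-d}$ of each size. Summing over the sizes gives $C\sigma^{-(n-2)/2}$, and $\gamma(m,n,0)=(n-2)/2$.

Let $h>0$, let $\delta$ be small, and use the notation of Proposition \ref{step}. A copositive form may be negative just outside $S_0$, so we begin with a fixed partition graded towards the boundary. Put $\Lambda=\max_{\lambda\in\Omega}\|\lambda\|_1$. Cut $S_0$ by the hyperplanes
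\[
x_i=\delta^2(1+1/\Lambda)^j,\qquad 1\le i\le n,\quad j\ge0 .
\]
Each piece has at most $2n$ facets. Triangulating the pieces gives a partition $\mathfrak W$ with at most $CL^n$ members. On $W\in\mathfrak W$, the oscillation of $x_i$ is at most $\delta^2+\Lambda^{-1}\min_Wx_i$. Therefore
\[
(V_W\lambda)_i\ge\min_Wx_i-\Lambda\big(\delta^2+\Lambda^{-1}\min_Wx_i\big)=-\Lambda\delta^2\qquad(\lambda\in\Omega).
\]
So $V_W\lambda$ is bounded and lies within distance $C\delta^2$ of $\R^n_+$. If $\A$ is copositive and $f=f_\A$ satisfies $\|f\|\le1$, it follows that
\[
F(\lambda)=f(V_W\lambda)+C_1\delta^2
\]
is $\delta$-admissible, for a suitable constant $C_1$ and all small $\delta$.

Apply Proposition \ref{step} to this $F$. Each resulting simplex $WT$ satisfies
\[
\max_{WT}f\le C_2\delta^2\qquad\text{or}\qquad\min_{WT}f\ge c\max_{WT}f .
\]
In the second case, Lemma \ref{cells}(i) applied to $\A_{WT}$ shows that $WTQ$ passes for $\A$ whenever the cell $Q$ has size at most a constant $r_0<1$. Let $r_*\le r_0$ be the largest size with $r_*^{dh}\sum_{T\in\mathfrak G}\mu(T)^{1+h}\le1$. Then $1/r_*\le CL^C$. Define
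\[
\M=\{WTQ:\ W\in\mathfrak W,\ T\in\mathfrak G,\ Q\text{ a cell of size }r_*\}.
\]
This menu does not depend on $\A$. Its sum of $(1+h)$th powers of volumes is at most $1$, so $h(\M)\le h$.

By scaling, we have shown that for every copositive $\A$, one $\M$-step divides $S_0$ into at most $N_1=CL^C\delta^{-2\gamma}$ simplices $S$, each of which passes for $\A$ or satisfies
\[
\|f_{\A_S}\|\le C_2\delta^2\|f_\A\| .
\]
In the latter case, repeat the step with the copositive tensor $\A_S$. After $j$ rounds there are at most $N_1^j$ simplices. They all pass for $\A+\sigma\E$ once $C(C_2\delta^2)^j\le\sigma$. This gives the exponent $\log N_1/\log(1/(C_2\delta^2))$, which tends to $\gamma$ as $\delta\to0$.
\end{proof}

Theorem \ref{lower}, Proposition \ref{sphere} and Theorem \ref{upper} together give the main result.

\begin{theorem}\label{main}
For all $m\ge2$, $n\ge3$ and $h\ge0$,
\[
\inf\{\gamma_m(\M):h(\M)\le h\}=\begin{cases}\Gamma_n(h),&m=2,3,\\[2pt] \max\{\Gamma_n(h),\frac{n-2}4\},&m\ge4.\end{cases}
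\]
\end{theorem}

\section{Bisection at real ratios}

A bisection chooses a point $\vv=t\uu_i+(1-t)\uu_j$ on an edge. Its two children replace $\uu_i$ and $\uu_j$, respectively, by $\vv$, and have volume fractions $t$ and $1-t$. The bisection is \emph{$\alpha$-balanced} if $t\in[\alpha,1-\alpha]$, a condition familiar from generalized bisection \cite{Horst}. Both the edge and $t$ may depend arbitrarily on the tensor. In this section $C$ depends only on $m$.

\begin{theorem}\label{balanced}
Let $m\ge2$, $n\ge4$ and $0<\alpha\le1/2$. There is a strictly copositive integer tensor $\B\in S_{m,n}$, with entries of $O(n)$ bits, such that:

{\bf(i)} $\B$ has a certificate with at most $(4n)^n$ members;

{\bf(ii)} the least size of a certificate for $\B$ obtainable by $\alpha$-balanced bisections lies between $n^{-Cn}e^{\alpha n^2/16}$ and $n^{Cn}e^{\alpha n^2/4}$.
\end{theorem}
\begin{proof}
Put $k=\lfloor n/4\rfloor$ and $\delta=e^{-\alpha n/4}$. Suppose that for every $P\in\R^{k\times n}$ with Frobenius norm $\|P\|_F\le n$, the tensor $\A_P+\delta^2\E$ has an $\alpha$-balanced certificate with at most $N$ members. We first bound $N$ from below.

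Let $\eta=\delta/(2n^3)$. A \emph{grid move} replaces some $\uu_i$ by $t\uu_i+(1-t)\uu_j$, where $t\in[\alpha,1-\alpha]$ and $1-\alpha-t$ is a multiple of $\eta$. There are at most $3n^5/\delta$ grid moves, each of volume fraction at most $e^{-\alpha}$. Put
\[
\zeta=\frac{\log(6n^5)}\alpha,\qquad s=\frac n4+\zeta,\qquad p=k+s,\qquad\rho=(3mn+1)\delta .
\]
Then $(3n^5/\delta)e^{-\alpha s}=1/2$. Hence $\sum_{S'}\mu(S')^s\le2$, where $S'$ runs over all simplices reachable from $S_0$ by grid moves. By Lemma \ref{moment} and Jensen's inequality, for Gaussian $P$,
\begin{equation}\label{EZ}
Z:=\Big(\sum_{S'}w_\rho(S')^p\Big)^{1/p}\qquad\text{satisfies}\qquad\mathbb EZ\le2(2\rho)^{nk/p}.
\end{equation}

Let $\|P\|_F\le n$, and let $S$ belong to the assumed certificate. If $S$ has depth greater than $n^2$, then $\mu(S)\le e^{-\alpha n^2}\le\delta^{2k}$. Otherwise, round every volume fraction on the path to $S$ upwards to the grid. This gives a simplex $S'$ with $\mu(S')\ge\mu(S)$. Each move increases the largest vertex error by at most $\sqrt2\eta$. So $|\uu'_i-\uu_i|\le\delta/n$, and $|P\uu_i'|\le|P\uu_i|+\delta$. It follows that
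\[
w_{3mn\delta}(S)\le w_\rho(S')\le Z .
\]
By Lemma \ref{tube},
\begin{equation}\label{cover}
\mu(\Theta_\delta)\le N(n!\,Z+\delta^{2k})\qquad\text{whenever }\|P\|_F\le n .
\end{equation}

For fixed $\x\in S_0$, the vector $P\x/|\x|$ is standard Gaussian. It has norm at most $\delta$ with probability at least $(\delta/(3\sqrt k))^k$. Independently, the restriction of $P$ to $\x^\perp$ has squared Frobenius norm at most $2k(n-1)$ with probability at least $1/2$. Together these events imply $\x\in\Theta_\delta$ and $\|P\|_F\le n$. Taking expectations in (\ref{cover}) and using (\ref{EZ}), we obtain
\[
\frac12\Big(\frac\delta{3\sqrt k}\Big)^k\le N\big(2\,n!\,(2\rho)^{nk/p}+\delta^{2k}\big).
\]
Since $k\le p\le n/2+\zeta$, we have $2k-\zeta\le nk/p\le n$. Also $\delta^{-\zeta}=(6n^5)^{n/4}$. Thus $(2\rho)^{nk/p}\le n^{Cn}\delta^{2k}$, and $N\ge n^{-Cn}\delta^{-k}$. After enlarging $C$, we conclude that there is a $P$ with $\|P\|_F\le n$ for which every $\alpha$-balanced certificate of $\A_P+\delta^2\E$ has at least $n^{-Cn}e^{\alpha n^2/16}$ members.

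Fix this $P$, and let $\B=\lceil2\delta^{-2}\A_P\rceil+\E$, with entrywise rounding. The entries of $\A_P$ are at most $n^2$ in absolute value, so those of $\B$ have $O(n)$ bits. Entrywise,
\begin{equation}\label{sandwich}
\A_P+\tfrac12\delta^2\E\le\tfrac12\delta^2\B\le\A_P+\delta^2\E .
\end{equation}
Hence $\B$ is strictly copositive, and the lower bound in (ii) holds.

For the upper bound in (ii), use (\ref{polar}), (\ref{sandwich}) and $\langle\y,\y'\rangle\ge-|\y-\y'|^2/4$. They show that every simplex of diameter at most $\delta/n$ passes for $\B$. By Lemma \ref{uniform}, midpoint bisections give a partition into at most $(4n^2/\delta)^n$ such simplices.

For (i), cut $S_0$ by the hyperplanes $(P\x)_i=0$. This gives at most $2^k$ polytopes, each with at most $2n$ facets. The barycentric subdivision of each has at most $(2n)^d$ simplices. On each polytope $P\x$ stays in one closed orthant. By (\ref{polar}), all these simplices pass for $\A_P$, and hence for $\B$.
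\end{proof}

\section{Examples}

The identity
\[
\frac{k(d-k-h)}{k+h}=d+h-(k+h)-\frac{dh}{k+h}
\]
gives, for $0\le h\le d$,
\begin{equation}\label{sqrt}
\tfrac12\big(\sqrt d-\sqrt h\big)^2-\tfrac12\le\Gamma_n(h)\le\tfrac12\big(\sqrt d-\sqrt h\big)^2 .
\end{equation}
The upper bound is the arithmetic--geometric mean inequality. For the lower bound, take $k=\lfloor\sqrt{dh}-h\rfloor+1$.

\begin{example}
A method which always applies the same partition, such as barycentric subdivision, has entropy $0$. Its exponent is at least $(n-2)/2$, and $\U$ attains this value.
\end{example}

\begin{example}
Let $n=3$, the dimension of the Motzkin, Robinson and Choi--Lam tensors tested in \cite{CHQ}. Then $\Gamma_3(h)=(1-h)_+/(2+2h)$. For $m\le3$ the optimal worst-case exponent falls from $1/2$ at $h=0$ to $0$ at $h=1$. For $m\ge4$ it follows the same curve until $h=1/3$, and then stays at $1/4$.
\end{example}

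\begin{example}
Fix $\alpha>0$, and allow bisection of any edge at any ratio from a set of $2^b$ numbers in $[\alpha,1-\alpha]$. The menu has at most $n^22^{b+1}$ members, each of volume at most $e^{-\alpha}$. Its entropy is at most $\alpha^{-1}\log(n^22^{b+1})$. By (\ref{sqrt}), its exponent is at least $(1/2-o(1))n$ whenever $b=o(n)$. So, for balanced bisection, $\Omega(n)$ bits per ratio are needed to improve on the exponent of $\U$ by a constant factor.
\end{example}

\section{Conclusions}

For the nonnegative-coefficient test, we have determined the optimal worst-case exponent of simplicial copositivity detection as a function of the entropy of a finite menu, for every order $m\ge2$ and dimension $n\ge3$. We have also shown that bisection at real ratios bounded away from $0$ and $1$ can need $2^{\Omega(n^2)}$ simplices where $2^{O(n\log n)}$ suffice.

Theorem \ref{main} concerns an infimum over menus, and gives only a lower bound for an individual menu. The nearly optimal menus for $h>0$ are large, and they split a simplex into many pieces at once. The hard tensors in Theorems \ref{lower} and \ref{balanced} are not explicit. We do not know whether a lower bound $2^{\Omega(n^2)}$ holds for such tensors when the bisection ratios are unrestricted.

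\begin{thebibliography}{99}
\bibitem{AKS} K. A. Adiprasito, D. Kalmanovich and Y. Solomon, Degenerating orbits of the Longest Edge Bisection process, arXiv:2609.08846 (2026).
\bibitem{ADHS} A. A. Ahmadi, S. Dash, Y. Hua and B. Stellato, Disjunctive sum of squares, arXiv:2605.28674 (2026).
\bibitem{BD} S. Bundfuss and M. D\"ur, Algorithmic copositivity detection by simplicial partition, Linear Algebra Appl. 428 (2008), 1511--1523.
\bibitem{CHQ} H. Chen, Z.-H. Huang and L. Qi, Copositivity detection of tensors: theory and algorithm, arXiv preprint, March 2016.
\bibitem{FP} C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, Proc. Natl. Acad. Sci. USA 75 (1978), 4673--4674.
\bibitem{Fr} H. Freudenthal, Simplizialzerlegungen von beschr\"ankter Flachheit, Ann. of Math. 43 (1942), 580--582.
\bibitem{HP} M. T. Harris and P. A. Parrilo, Improved nonnegativity testing in the Bernstein basis via geometric means, arXiv:2309.10675 (2023).
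\bibitem{Horst} R. Horst, On generalized bisection of $n$-simplices, Math. Comp. 66 (1997), 691--698.
\bibitem{Korotov} S. Korotov, The longest-edge bisection algorithm may produce degenerating tetrahedra, arXiv:2608.23139 (2026).
\bibitem{Leroy} R. Leroy, Certificates of positivity in the simplicial Bernstein basis, preprint hal-00589945 (2009).
\bibitem{Milnor} J. Milnor, On the Betti numbers of real varieties, Proc. Amer. Math. Soc. 15 (1964), 275--280.
\bibitem{Mirebeau} J.-M. Mirebeau, Approximation adaptative et anisotrope par \'el\'ements finis, PhD thesis, Universit\'e Pierre et Marie Curie (2010), arXiv:1101.1555.
\bibitem{MC} J.-M. Mirebeau and A. Cohen, Greedy bisection generates optimally adapted triangulations, arXiv:1101.1452 (2011).
\bibitem{Sloth} C. Sloth, Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis, arXiv:1710.05735 (2017).
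\bibitem{YC} Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}
\end{document}
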